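# A Short Convergence Proof of the Douglas–Rachford Splitting Method for "Strongly + Weakly" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Han, and Yuan proved that the Douglas–Rachford splitting method with relaxation parameter $\alpha\in(0,1)$ converges for the sum of a $\beta$-strongly convex function and an $\omega$-weakly convex function on $\mathbb R^n$. They assume that $\beta>\omega$, that the relative interiors of the domains meet, and that the proximal parameter satisfies $0<\lambda<(1-\alpha)(\beta-\omega)/(\beta\omega)$. We give a short proof of this theorem under the same assumptions. Adding the two standard inequalities for the proximal steps leaves a quadratic form, and the restriction on $\lambda$ says exactly that its $2\times2$ determinant is positive. No estimate of a reflection operator and no theory of averaged operators is needed. As a supplement, the same sum gives a short proof of convergence on the sharp range $0<\lambda<(1-\alpha)/\omega$, where $\beta=\omega$ is allowed if a minimizer exists. That range can also be deduced from a theorem of Nilsson, Åkerman, and Giselsson.

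**Key words.** Douglas–Rachford splitting method, weakly convex function, Fejér monotonicity, convergence rate

**AMS subject classifications.** 47H05, 65K10, 90C25

## 1. Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^n} f(x)+g(x). \tag{1.1}$$

The functions $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, $f$ is strongly convex with constant $\beta>0$, and $g$ is weakly convex with constant $\omega>0$. As in [10], we assume throughout that $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$. Typically $f$ measures fidelity to data and $g$ is a nonconvex sparsity penalty; see [4, 10].

For $\lambda>0$, write

$$\operatorname{prox}_{\lambda h}(z):=\arg\min_x\Big\{\lambda h(x)+\tfrac12\|x-z\|^2\Big\},\qquad R_{\lambda h}:=2\operatorname{prox}_{\lambda h}-I.$$

Fix $\alpha\in(0,1)$. The Douglas–Rachford splitting method (DRSM) [6, 11] starts from any $z_0\in\mathbb R^n$ and iterates

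$$z_{k+1}=Tz_k,\qquad T:=(1-\alpha)I+\alpha R_{\lambda f}R_{\lambda g}, \tag{1.2}$$

or, with the functions in the other order,

$$z_{k+1}=\widehat Tz_k,\qquad \widehat T:=(1-\alpha)I+\alpha R_{\lambda g}R_{\lambda f}. \tag{1.3}$$

The classical analysis relies on both reflections being nonexpansive, which can fail for $R_{\lambda g}$. Bayram and Selesnick [4] obtained convergence for smooth $f$. Guo, Han, and Yuan [10, Theorems 4.4 and 4.6] removed the smoothness assumption under the condition

$$\beta>\omega,\qquad 0<\lambda<\frac{(1-\alpha)(\beta-\omega)}{\beta\omega}. \tag{1.4}$$

Their theorem has since been reproved and generalized by Dao and Phan [5], by Bartz, Dao, and Phan [2], and by Giselsson and Moursi [9]. These proofs first estimate each reflection and then combine the estimates. Other routes pass through general frameworks for semimonotone operators [1, 8] or through Lyapunov functions for unequal step sizes [12, 16].

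Our purpose is to show that the theorem of [10] needs none of this apparatus. We add two inequalities, expand one square, and compute one determinant. The resulting estimate shows at once that $T$ is nonexpansive and that both proximal outputs converge to the solution. Adding the two inequalities is a classical step in the monotone case [7], and the estimate is essentially that of [5]. Our contribution is the short path from the one to the other and on to the theorem.

Section 2 recalls the textbook facts that we use, and section 3 identifies (1.4) as a determinant condition. Section 4 proves the theorem and compares the proof with earlier ones. The main proof uses nothing from the later sections: section 5 recovers the convergence rates, section 6 treats the sharp range of $\lambda$, and section 7 concludes.

## 2. Preliminaries

We use three facts from convex analysis [14, 15].

- A proper lower semicontinuous strongly convex function has exactly one minimizer.
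- The subdifferential of a proper convex function is monotone, and its zeros are the minimizers.
- If $\psi_1,\psi_2$ are proper and convex and $\operatorname{ri}(\operatorname{dom}\psi_1)\cap\operatorname{ri}(\operatorname{dom}\psi_2)\neq\emptyset$, then $\partial(\psi_1+\psi_2)=\partial\psi_1+\partial\psi_2$ [14, Theorem 23.8].

**Definition 2.1.** For $\mu\in\mathbb R$, a proper lower semicontinuous function $h$ is *$\mu$-convex* if $h_0:=h-\frac\mu2\|\cdot\|^2$ is convex. Its subdifferential is $\partial h(x):=\partial h_0(x)+\mu x$.

By the sum rule, $\partial h$ does not depend on the choice of $\mu$. In (1.1), $f$ is $\beta$-convex and $g$ is $(-\omega)$-convex. The following lemma is standard.

**Lemma 2.2.** *Let $h$ be $\mu$-convex, $\lambda>0$, and $1+\lambda\mu>0$. Then $P:=\operatorname{prox}_{\lambda h}$ is single-valued on $\mathbb R^n$, and for all $x,z,z'\in\mathbb R^n$,*

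$$x=Pz\iff z-x\in\lambda\partial h(x), \tag{2.1}$$

$$\langle z-z',Pz-Pz'\rangle\ge(1+\lambda\mu)\|Pz-Pz'\|^2. \tag{2.2}$$

*Proof.* The function $\lambda h+\frac12\|\cdot-z\|^2$ is $\lambda h_0$ plus a quadratic with Hessian $(1+\lambda\mu)I$. It therefore has a unique minimizer $x$, characterized by $z-(1+\lambda\mu)x\in\lambda\partial h_0(x)$. This is (2.1), and the monotonicity of $\partial h_0$ gives (2.2). ∎

## 3. Restriction on $\lambda$

For $u,v\in\mathbb R^n$, let

$$Q(u,v):=(1-\alpha)\|u-v\|^2-\lambda\omega\|u\|^2+\lambda\beta\|v\|^2.$$

This is the sum over the coordinates $(u_i,v_i)$ of the binary quadratic form with matrix

$$M=\begin{pmatrix}1-\alpha-\lambda\omega&-(1-\alpha)\\-(1-\alpha)&1-\alpha+\lambda\beta\end{pmatrix},\qquad \det M=\lambda\big[(1-\alpha)(\beta-\omega)-\lambda\beta\omega\big].$$

The lower right entry is positive, so for $\lambda>0$, *condition (1.4) holds if and only if $M$ is positive definite.* In that case the least eigenvalue $c$ of $M$ is positive and

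$$Q(u,v)\ge c\,(\|u\|^2+\|v\|^2). \tag{3.1}$$

Condition (1.4) also gives $\lambda\omega<1-\alpha<1$, so Lemma 2.2 applies to both $f$ and $g$.

## 4. Convergence analysis

### 4.1. The basic inequality

Put $X(z):=\operatorname{prox}_{\lambda g}(z)$ and $Y(z):=\operatorname{prox}_{\lambda f}(2X(z)-z)$. Then $R_{\lambda f}R_{\lambda g}z=2Y(z)-(2X(z)-z)$, so

$$Tz=z-2\alpha\,(X(z)-Y(z)). \tag{4.1}$$

**Lemma 4.1.** *Assume (1.4). For $z,z'\in\mathbb R^n$, let $u:=X(z)-X(z')$ and $v:=Y(z)-Y(z')$. Then*

$$\|Tz-Tz'\|^2+4\alpha c\,(\|u\|^2+\|v\|^2)\le\|z-z'\|^2. \tag{4.2}$$

*In particular, $T$ is nonexpansive.*

*Proof.* With $d:=z-z'$, inequality (2.2) for the two proximal steps reads

$$\langle d,u\rangle\ge(1-\lambda\omega)\|u\|^2,\qquad\langle 2u-d,v\rangle\ge(1+\lambda\beta)\|v\|^2.$$

Add them and move $2\langle u,v\rangle$ to the right, where it completes a square:

$$\langle d,u-v\rangle\ge\|u-v\|^2-\lambda\omega\|u\|^2+\lambda\beta\|v\|^2. \tag{4.3}$$

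Since $Tz-Tz'=d-2\alpha(u-v)$, it follows that

$$\|d\|^2-\|Tz-Tz'\|^2=4\alpha\big(\langle d,u-v\rangle-\alpha\|u-v\|^2\big)\ge4\alpha\,Q(u,v).$$

Now apply (3.1). ∎

### 4.2. Convergence of (1.2)

Write $x_k:=X(z_k)$ and $y_k:=Y(z_k)$. The next result is the main theorem of [10], with the convergence of $\{y_k\}$ added.

**Theorem 4.2.** *Let $f,g$ be as in section 1, let $\alpha\in(0,1)$, and assume (1.4). Then the sequence $\{z_k\}$ generated by (1.2) converges to a fixed point of $T$. Moreover, $x_k=\operatorname{prox}_{\lambda g}(z_k)$ and $y_k$ converge to the unique solution $x^*$ of (1.1).*

*Proof.* The function $f+g$ is proper, lower semicontinuous, and strongly convex, so it has a unique minimizer $x^*$. The sum rule for the convex functions $f-\frac\omega2\|\cdot\|^2$ and $g+\frac\omega2\|\cdot\|^2$ gives $p\in\partial g(x^*)$ with $-p\in\partial f(x^*)$. By (2.1), the point $z^*:=x^*+\lambda p$ satisfies $X(z^*)=Y(z^*)=x^*$. Hence $Tz^*=z^*$.

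Taking $z=z_k$ and $z'=z^*$ in (4.2), we get

$$\|z_{k+1}-z^*\|^2+4\alpha c\,\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big)\le\|z_k-z^*\|^2.$$

Thus $\{z_k\}$ is bounded, and summing over $k$ shows that $x_k\to x^*$ and $y_k\to x^*$. By (4.1), $Tz_k-z_k\to0$.

Let $\bar z$ be a cluster point of $\{z_k\}$. Since $T$ is continuous, $T\bar z=\bar z$. Since $T$ is nonexpansive, $\|z_k-\bar z\|$ is nonincreasing. It tends to zero along a subsequence, so $z_k\to\bar z$. ∎

### 4.3. Convergence of (1.3)

For (1.3), put instead $X(z):=\operatorname{prox}_{\lambda f}(z)$ and $Y(z):=\operatorname{prox}_{\lambda g}(2X(z)-z)$, with $x_k,y_k$ defined accordingly.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, the sequence generated by (1.3) converges to a fixed point of $\widehat T$, and $x_k=\operatorname{prox}_{\lambda f}(z_k)$ and $y_k$ converge to $x^*$.*

*Proof.* Formula (4.1) holds for $\widehat T$. In the proof of Lemma 4.1, the constants $\beta$ and $-\omega$ trade places, which turns $Q(u,v)$ into $Q(v,u)$. The bound (3.1) is symmetric, so (4.2) holds for $\widehat T$. The proof of Theorem 4.2 then applies with $z^*:=x^*-\lambda p$. ∎

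### 4.4. Relationship to some existing works

When both operators are monotone, the sum (4.3) is the computation by which Eckstein and Bertsekas [7] show that their splitting operator is monotone. Related identities appear in [3] and [9, Lemma 2.3]. The last paragraph of the proof of Theorem 4.2 is the usual Fejér argument.

The closest earlier proof is that of Dao and Phan [5]. Their Theorem 4.2 starts from an inequality of the same form as $\|Tz-Tz'\|^2\le\|z-z'\|^2-4\alpha Q(u,v)$. It already yields the nonexpansiveness of $T$ and the convergence of both proximal outputs, so we claim neither as new. The nonexpansiveness of $T$ also follows from [2, 9].

All of the following proofs start from (2.2) and use a fixed point supplied by the sum rule. They differ in what comes next.

| Proof | Steps after (2.2) |
|---|---|
| Guo, Han, Yuan [10] | Estimate each reflection; compose the estimates; apply the identity for the norm of a convex combination; return to the proximal outputs; apply Young's inequality with an auxiliary parameter; Fejér argument |
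| Dao, Phan [5] | Estimate each relaxed resolvent; combine these into an estimate for $T$; rewrite the indefinite terms by a weighted identity; abstract Fejér theorem |
| Bartz, Dao, Phan [2]; Giselsson, Moursi [9] | Characterize conically averaged maps; prove a composition theorem for them; show that each negative reflection is such a map; compute the constant; Krasnosel'skiĭ–Mann theorem |
| Present proof | Add the two inequalities; expand one square; compute $\det M$; Fejér argument |

The papers [2, 5, 9] work with operators on Hilbert spaces and prove more than Theorem 4.2, which accounts for part of their length. The steps in the table remain, however, when their arguments are specialized to (1.2). Two observations remove them here. By (4.1), only the single inner product $\langle d,u-v\rangle$ has to be bounded, and (4.3) bounds it directly. By section 3, the remaining form is positive definite as it stands, so it need not be rearranged.

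## 5. Rates of convergence

The rates in [10, sections 5 and 6] also follow from (4.2), with our constant in place of theirs. Let $F$ be the fixed point set of $T$, and put $\eta:=c/(2\alpha)$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, the following hold, and likewise for $\widehat T$.*

(i) *$\|z_k-Tz_k\|^2\le\dfrac{\operatorname{dist}^2(z_0,F)}{\eta\,(k+1)}$ and $\|z_k-Tz_k\|=o(1/\sqrt k)$.*

(ii) *Suppose that, for some $\kappa>0$, $\operatorname{dist}(z,F)\le\kappa\|z-Tz\|$ on a ball that is centered at a point of $F$ and contains $z_0$. Then $\operatorname{dist}^2(z_{k+1},F)\le(1-\eta/\kappa^2)\operatorname{dist}^2(z_k,F)$ for all $k$.*

*Proof.* Let $a_k:=\|z_k-Tz_k\|^2$, and take $z=z_k$ and $z'\in F$ in Lemma 4.1. Since $X(z')=Y(z')$, we have $a_k=4\alpha^2\|u-v\|^2\le8\alpha^2(\|u\|^2+\|v\|^2)$. Hence

$$\|z_{k+1}-z'\|^2+\eta\,a_k\le\|z_k-z'\|^2. \tag{5.1}$$

Thus $\sum_ka_k\le\operatorname{dist}^2(z_0,F)/\eta$. Since $T$ is nonexpansive, $\{a_k\}$ is nonincreasing. Therefore $(k+1)a_k\le\sum_ia_i$ and $\frac k2a_k\le\sum_{i\ge k/2}a_i\to0$, which proves (i). For (ii), the iterates stay in the ball, and we take $z'$ in (5.1) to be a point of the closed set $F$ nearest to $z_k$. ∎

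## 6. The sharp restriction on $\lambda$

Condition (1.4) is not necessary for convergence. With one more textbook fact, the sum (4.3) gives the exact range of $\lambda$. The fact is the following [15, Proposition 12.60]. If $\psi$ is $\sigma$-convex with $\sigma>0$, then its conjugate $\psi^*$ is differentiable on $\mathbb R^n$, the gradient $\nabla\psi^*(z)$ is the maximizer of $\langle z,\cdot\rangle-\psi$, and

$$0\le D(z',z):=\psi^*(z')-\psi^*(z)-\langle\nabla\psi^*(z),z'-z\rangle\le\frac{\|z'-z\|^2}{2\sigma}. \tag{6.1}$$

**Theorem 6.1.** *Let $f,g$ be as in section 1, with $\beta\ge\omega$, and suppose that (1.1) has a solution. Let $\alpha\in(0,1)$ and $0<\lambda\omega<1-\alpha$. Then, for each of (1.2) and (1.3), $\{z_k\}$ converges to a fixed point of the iteration, and $\{x_k\}$ and $\{y_k\}$ converge to a common solution of (1.1).*

*Proof.* Let $h$ be the function whose proximal operator is applied first. Put $t:=\lambda\omega$ if $h=g$ and $t:=-\lambda\omega$ if $h=f$. Then $h$ is $(-t/\lambda)$-convex and the other function is $(t/\lambda)$-convex. The sum (4.3) becomes $\langle d,u-v\rangle\ge\|u-v\|^2+t(\|v\|^2-\|u\|^2)$, that is,

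$$\langle d+2tu,\,u-v\rangle\ge(1+t)\|u-v\|^2. \tag{6.2}$$

A fixed point exists by the sum rule, as in section 4. Let $z^*$ be any fixed point. Take $\psi:=\lambda h+\frac12\|\cdot\|^2$ in (6.1), so that $\sigma=1-t$ and $\nabla\psi^*=X$, and define

$$V(z):=\tfrac12\|z-z^*\|^2+2t\,D(z,z^*).$$

Then $\nabla V(z)=z-z^*+2t(X(z)-X(z^*))$, so (6.2) gives

$$\langle\nabla V(z_k),x_k-y_k\rangle\ge(1+t)\|x_k-y_k\|^2. \tag{6.3}$$

The remainder $V(z')-V(z)-\langle\nabla V(z),z'-z\rangle$ equals $\frac12\|z'-z\|^2+2tD(z',z)$. For either sign of $t$, (6.1) yields

$$\frac{1+t}{2(1+|t|)}\|z'-z\|^2\le V(z')-V(z)-\langle\nabla V(z),z'-z\rangle\le\frac{1+t}{2(1-|t|)}\|z'-z\|^2.$$

The upper bound, with $z_{k+1}-z_k=-2\alpha(x_k-y_k)$ and (6.3), gives

$$V(z_{k+1})\le V(z_k)-2\alpha(1+t)\Big(1-\frac{\alpha}{1-|t|}\Big)\|x_k-y_k\|^2,$$

where the coefficient of $\|x_k-y_k\|^2$ is strictly negative because $|t|<1-\alpha$. The lower bound at $z=z^*$ shows that $V$ dominates a positive multiple of $\|\cdot-z^*\|^2$. Hence $\{z_k\}$ is bounded and $x_k-y_k\to0$.

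By (2.2), $X$ and $Y$ are continuous. A cluster point $\bar z$ therefore satisfies $X(\bar z)=Y(\bar z)=:\bar x$ and is a fixed point. With the choice $z^*=\bar z$, the sequence $V(z_k)$ is nonincreasing and tends to zero along a subsequence. Thus $z_k\to\bar z$ and $x_k,y_k\to\bar x$. Finally, adding the inclusions (2.1) for the two steps at $\bar z$ gives $0\in\partial f(\bar x)+\partial g(\bar x)$. Since $f+g$ is convex, $\bar x$ solves (1.1). ∎

*Remark 6.2.* The bound on $\lambda$ cannot be relaxed. Take $n=1$ and $g(x)=-\frac\omega2x^2$, and let $f$ be the indicator function of $\{0\}$, which is $\beta$-convex for every $\beta$. For $\lambda\omega<1$, both $T$ and $\widehat T$ are multiplication by $1-2\alpha/(1-\lambda\omega)$. This factor is at most $-1$ when $\lambda\omega\ge1-\alpha$. For $\lambda\omega\ge1$, $\operatorname{prox}_{\lambda g}(z)$ does not exist at any $z\ne0$.

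*Remark 6.3.* Theorem 6.1 can also be deduced from [12, Theorem 3.3]. In the variable $z/(1-t)$, the iteration is the extended DRSM of [12] for the convex functions $f-\frac\omega2\|\cdot\|^2$ and $g+\frac\omega2\|\cdot\|^2$. Its successive step sizes are $\lambda/(1-t)$ and $\lambda/(1+t)$, and its relaxation parameter is $2\alpha/(1-t)$. Lyapunov functions with a Bregman term are used in [12, 16], and the one in [16] is, like $V$, independent of the relaxation parameter. Envelope functions for the DRSM appear in [13]. In the proof above, the smoothness bound (6.1) takes the place of the longer Lyapunov identities of [12, 16].

## 7. Conclusions

The convergence theorem of Guo, Han, and Yuan follows, under its original assumptions and for both orders of the functions, from the sum of two proximal inequalities. Their restriction on $\lambda$ is the positivity of the determinant that this sum produces. The same sum yields the convergence rates and, together with the smoothness of a conjugate function, convergence on the sharp range $0<\lambda\omega<1-\alpha$.
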